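# The Exact Approximability of Rate-Constrained Learning, with Applications to Clipping and Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate constraints, such as demographic parity or a cap on the false negative rate, make logistic regression non-convex. Private algorithms for these problems are analyzed through stationary points, and their gradient clipping is regarded as a source of bias. We ask which objective a clipped Lagrangian method minimizes, and whether any efficient method can do better. For a false negative rate constraint at softmax temperature one, clipping at the feature norm replaces each example's Lagrangian by its *convex envelope*. We extend this to a clipping rule for all rate constraints and any number of classes. For models that are affine in their parameters, we obtain a polynomial-time differentially private algorithm whose expected excess over the *global* optimum is at most an explicit constant $\rho$ plus a vanishing privacy term. We then prove that $\rho$ is optimal. For every constraint system, bounded multiplier set, temperature and vector of group proportions, any smaller error is NP-hard to guarantee, even without privacy.

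## 1 Introduction

Many requirements on a classifier concern how often it predicts each label within a subpopulation (Goh et al., 2016; Cotter et al., 2019). Yaghini et al. (2025) enforce such *rate constraints* under differential privacy (DP). Their algorithm, RaCO-DP, smooths the rates with a softmax and runs noisy descent-ascent on the Lagrangian, clipping each example's gradient.

Two matters remain open, even for the logistic regression used in most of their experiments. Their theorem gives only a stationary point, because softmax rates are non-convex. It also assumes that clipping is switched off. They report that clipping can prevent a false negative rate (FNR) constraint from being met, and list this as a limitation.

We show that the two matters are closely linked. Under an FNR constraint at temperature one, an example's Lagrangian lies above its convex envelope exactly when its gradient is longer than its feature vector. Clipping at that length produces the gradient of the envelope. The bias of clipping is therefore the gap of a convex relaxation, and one can ask whether an efficient algorithm could avoid it.

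In the worst case, none can. We attach a number $\rho$ to every system of rate constraints. A private algorithm comes within $\rho+o(1)$ of the global minimum of the penalized objective, and guaranteeing any constant below $\rho$ is NP-hard. The algorithm's gradients obey the same sensitivity bound as those of unconstrained cross-entropy, however large the multipliers and however small the groups.

As a concrete case, consider demographic parity between two equal groups, at temperature one, with multipliers of total size at most $\kappa$. The best additive error achievable in polynomial time is

$$
\rho=\begin{cases}0,&\kappa\le 1/2,\\ 2\kappa-1-\log(2\kappa),&1/2\le\kappa\le1,\\ \kappa-\log 2,&\kappa\ge1.\end{cases}
$$

To our knowledge, neither the upper nor the lower bound was known, with or without privacy. Stationarity gives no comparable guarantee: without clipping, strict local minima can be arbitrarily bad.

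## 2 Background

### 2.1 Differential Privacy

Datasets have a public size $m$, and neighbors differ by replacing one record. A mechanism is $(\varepsilon,\delta)$-DP if the probability of any event on a dataset is at most $e^\varepsilon$ times its probability on a neighbor, plus $\delta$. We assume $\varepsilon\le1$ and $\delta\le1/e$.

We use the following result of Bun and Steinke (2016). Suppose adaptively chosen queries with $\ell_2$-sensitivities $S_t$ receive Gaussian noise with variances $v_t$. Their joint release is $(z+2\sqrt{z\log(1/\delta)},\delta)$-DP, where $z=\sum_tS_t^2/(2v_t)$.

### 2.2 Models and Rate Constraints

Record $i$ has a label $y_i\in[K]$, with $K\ge2$, and a cell $q_i\in[Q]$. Its score vector is

$$u_i(\theta)=A_i\theta+b_i\in\mathbb R^K,\qquad \|A_i\|_{\rm op}\le1,\qquad \theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le R\}.$$

The matrix $A_i$ and the *offset* $b_i$ are part of the record. This covers multinomial logistic regression and linearized networks. Binary logistic regression is the case $u_i=(\langle\theta,x_i\rangle+b_i,0)$ with a scalar offset.

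Let $\operatorname{lse}(u)=\log\sum_ke^{u_k}$ and $\sigma_\tau(u)_k=e^{\tau u_k}/\sum_le^{\tau u_l}$, where $\tau>0$ is the temperature. For scalars, $\sigma$ is the sigmoid. The probability simplex in $\mathbb R^K$ is $\Delta$. The loss is the cross-entropy $\ell(\theta)=\frac1m\sum_i(\operatorname{lse}(u_i)-u_{i,y_i})$.

The cells partition the dataset into $D_1,\dots,D_Q$, with proportions $\pi_q=|D_q|/m>0$. Write $D_I=\bigcup_{q\in I}D_q$. The generalized rate constraints of Yaghini et al. are

$$\Gamma_j(\theta):=\sum_{I\in\mathcal I_j}\sum_k\frac{\alpha_{j,I,k}}{|D_I|}\sum_{i\in D_I}\sigma_\tau(u_i)_k\le\gamma_j,\qquad j\in[J].$$

Put $c_1=\max_j\max\{\|\alpha_j\|_1,|\gamma_j|\}$.

### 2.3 The Lagrangian

Let $\Lambda\subset\mathbb R_+^J$ be compact and convex, with an efficient projection, and let $\kappa=\max_\Lambda\|\lambda\|_1$. As in Yaghini et al., the objective is

$$\Phi(\theta)=\max_{\lambda\in\Lambda}\mathcal L(\theta,\lambda),\qquad \mathcal L(\theta,\lambda)=\ell(\theta)+\sum_j\lambda_j(\Gamma_j(\theta)-\gamma_j).$$

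The *excess* of $\theta$ is $\Phi(\theta)-\min_\Theta\Phi$. A multiplier gives each cell a *cost vector*

$$w_q(\lambda)_k=\sum_j\lambda_j\sum_{I\in\mathcal I_j:\,q\in I}\alpha_{j,I,k}\frac m{|D_I|}.\tag{1}$$

With $f(u,w)=\operatorname{lse}(u)+\langle w,\sigma_\tau(u)\rangle$, we then have

$$\mathcal L(\theta,\lambda)=\frac1m\sum_i\big[f(u_i,w_{q_i}(\lambda))-u_{i,y_i}\big]-\langle\lambda,\gamma\rangle.\tag{2}$$

## 3 Convexifying Generalized Rate Constraints

**The relaxation.** The convex envelope of $f$ in the score is

$$\bar f(u,w)=\inf\{\mathbb Ef(U,w):\ U\text{ finitely supported},\ \mathbb EU=u\}.$$

Substituting $\bar f$ for $f$ in (2) defines $\bar{\mathcal L}$ and $\bar\Phi=\max_\lambda\bar{\mathcal L}$. The function $\bar{\mathcal L}$ is convex in $\theta$ and concave in $\lambda$.

**Definition 3.1 (Relaxation gap).** A *profile* $\nu$ is a finitely supported law on pairs $(q,u)\in[Q]\times\mathbb R^K$ with first marginal $\pi$. Let

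$$\Phi[\nu]=\max_{\lambda\in\Lambda}\{\mathbb E_\nu f(u,w_q(\lambda))-\langle\lambda,\gamma\rangle\},$$

and define $\bar\Phi[\nu]$ likewise from $\bar f$. The *relaxation gap* is $\rho=\sup_\nu(\Phi[\nu]-\bar\Phi[\nu])$.

The gap depends only on the constraints, $\Lambda$, $\tau$ and $\pi$. The label terms in (2) cancel, so $0\le\Phi(\theta)-\bar\Phi(\theta)\le\rho$ for every $\theta$.

**Temperature one.** Yaghini et al. find that $\tau=1$ suffices in practice. At this temperature the envelope has a closed form. Let $\psi(s)=s-1-\log s$ for $s\ge1$, and $\psi(s)=0$ for $s\le1$.

**Theorem 3.2.** *Let $\tau=1$, $p=\sigma_1(u)$ and $k_0\in\arg\min_kw_k$. Define the excess cost $s=\langle w,p\rangle-w_{k_0}$ and put $\bar s=\max\{1,s\}$. Then*

$$\bar f(u,w)=f(u,w)-\psi(s).$$

*The vectors*

$$r=p+\frac{p\odot(w-\langle w,p\rangle\mathbf 1)}{\bar s},\qquad \bar p=\frac p{\bar s}+\Big(1-\frac1{\bar s}\Big)e_{k_0}\tag{3}$$

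*lie in $\Delta$. The first is the gradient of $\bar f$ in $u$, and the second is a supergradient in $w$.*

The proof is in Appendix C. The numerator in $r$ is the gradient of the example's constraint term. To convexify, one simply divides that gradient by $\max\{1,s\}$. We call this *cost clipping*.

**Remark 1.** Let $\tau=1$. If every $w_q(\lambda)$ has range at most one, then $\Phi$ is convex. For multipliers of any size, a KKT pair $(\theta,\lambda)$ at which every record has $s\le1$ solves the constrained problem globally. Indeed, $\mathcal L(\cdot,\lambda)$ and its convex minorant have the same value and gradient at $\theta$, so $\theta$ minimizes both. Complementary slackness completes the argument.

**Application to fair learning.** For cell rates $P\in\Delta^Q$, define

$$\mathcal R(P,\lambda)=\sum_q\pi_q\langle w_q(\lambda),P_q\rangle-\langle\lambda,\gamma\rangle,\qquad \operatorname{pen}(P)=\max_{\lambda\in\Lambda}\mathcal R(P,\lambda),$$

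$$\Psi(P,\lambda)=\sum_{q,k}\pi_qP_{q,k}\,\psi\big(w_q(\lambda)_k-\min_lw_q(\lambda)_l\big).$$

**Proposition 3.3.** *For $\tau=1$,*

$$\rho=\max_{P\in\Delta^Q}\Big\{\operatorname{pen}(P)-\max_{\lambda\in\Lambda}\big[\mathcal R(P,\lambda)-\Psi(P,\lambda)\big]\Big\}.\tag{4}$$

*For $K=2$, zero slack and $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le\kappa\}$, this gives:*

| Constraint | $\rho$ | $\rho=0$ exactly when |
|---|---|---|
| FNR, with a fraction $\pi_+$ of positives | $\pi_+\psi(\kappa/\pi_+)$ | $\kappa\le\pi_+$ |
| Demographic parity, two groups | $(\kappa-1)_++\sum_{q=1}^2\pi_q\psi(\min\{\kappa,1\}/\pi_q)$ | $\kappa\le\min_q\pi_q$ |

*For every constraint system, $\rho\to\max\operatorname{pen}-\min\operatorname{pen}$ as $\tau\to\infty$.*

The proof is in Appendix A. For $\kappa\ge1$, the parity gap equals $\kappa$ minus the entropy of the sensitive attribute. The limit as $\tau\to\infty$ is the guarantee obtained by minimizing $\ell$ and ignoring the constraints.

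**Objective.** We will attain excess $\rho+o(1)$ under DP and show that no efficient algorithm does better.

## 4 CoClip-DP: Private Optimization with Cost Clipping

Algorithm 1 keeps the histogram, primal step and dual step of RaCO-DP. It forms gradients from $r$ and fills the histogram with $\bar p$. It takes a public lower bound $n\ge1$ on the cell sizes, whose validity is needed only for utility. Step sizes are given in Appendix D.1.

> **Algorithm 1: CoClip-DP**
>
> 1. Set $\omega=8\sqrt{\log(1/\delta)}/\varepsilon$, $T=m^2$ and $\theta_1=0$. Fix any $\lambda_1\in\Lambda$.
> 2. Release $\hat n_q=\max\{n,|D_q|+\mathcal N(0,\omega^2)\}$. Define $\hat w$ by (1), with $\hat n_I=\sum_{q\in I}\hat n_q$ in place of $|D_I|$.
> 3. For $t=1,\dots,T$:
>    - Compute $(r_i,\bar p_i)$ at $(u_i(\theta_t),\hat w_{q_i}(\lambda_t))$ for every record.
>    - *Histogram:* $H_q=\sum_{i\in D_q}\bar p_i+\mathcal N(0,T\omega^2I_K)$ for every cell.
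>    - *Primal update:* $g=\sum_iA_i^\top(r_i-e_{y_i})+\mathcal N(0,T\omega^2I_d)$ and $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_\theta g/m)$.
>    - *Dual update:* $h_j=\sum_{I,k}\alpha_{j,I,k}\sum_{q\in I}H_{q,k}/\hat n_I-\gamma_j$ and $\lambda_{t+1}=\Pi_\Lambda(\lambda_t+\eta_\lambda h)$.
> 4. Return $\hat\theta=\frac1T\sum_t\theta_t$.

### 4.1 Computing the Per-Example Updates

For $\tau=1$, use (3) and set $\tilde f=\bar f$.

For other temperatures, assume a public bound on the offsets. Let $\mathcal G$ be a grid covering a box that contains all possible scores. Define $\tilde f$ as the value of a matrix game:

$$\tilde f(u,w)=\min_{\mu\text{ a law on }\mathcal G}\ \max_{r\in\Delta}\ \mathbb E_{v\sim\mu}\big[f(v,w)+\langle r,u-v\rangle\big].\tag{5}$$

Take optimal strategies $\mu,r$ and put $\bar p=\mathbb E_\mu\sigma_\tau(v)$. Lemma C.2 shows that these have the properties we need, up to any prescribed error $\eta>0$. Ties are broken by a fixed rule.

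### 4.2 Privacy

Both $r_i$ and $\bar p_i$ are probability vectors for every $\lambda$, so there is no clipping norm to tune.

**Theorem 4.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

The proof is in Appendix B.

## 5 Utility and Hardness Analysis

**Theorem 5.1 (Global guarantee).** *If every cell has at least $n$ records, then*

$$\mathbb E\Phi(\hat\theta)-\min_\Theta\Phi\le\rho+\eta+O\left(\Big(\frac{R\sqrt d}{m}+\frac{\kappa c_1\sqrt J}{n}\Big)\frac{\sqrt{\log(1/\delta)}}\varepsilon\right).$$

*For $\tau=1$ we may take $\eta=0$, and the running time is polynomial in the input size. For other $\tau$ and fixed $K$, it is polynomial in the input size, $1/\eta$, $\tau$, $\kappa c_1$, $R$ and the offset bound.*

The term containing $d$ is the usual rate for unconstrained convex learning (Bassily et al., 2014). It depends on neither the multipliers nor the smallest group. The proof, in Appendix D.1, also allows $\rho$ to be replaced by the realized gap $\mathbb E[\Phi(\hat\theta)-\bar\Phi(\hat\theta)]$.

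**Theorem 5.2 (Matching hardness).** *Fix $K$, $\tau$, the constraints, $\Lambda$, rational proportions $\pi$, and any label $y_q$ for the records of each cell. For every $0<\eta<\rho$ there is a constant $v$ such that it is NP-hard to distinguish*

$$\min_\Theta\Phi\le v\qquad\text{from}\qquad\min_\Theta\Phi\ge v+\rho-\eta.$$

*The radius and offsets are polynomially bounded. For $K=2$, the instances can be taken to be logistic regressions with unit-norm features. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has expected excess at most $\rho-\eta$ on all instances.*

The relaxation lets every score be replaced by a random score with the same mean. We build a model that can realize this randomization when a Label Cover instance is satisfiable. When the instance is far from satisfiable, almost all scores are held near their means. The proof is in Appendix D.2.

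Duplicating all records leaves $\Phi$ unchanged and makes the privacy term of Theorem 5.1 negligible. The two theorems therefore match on the same instances.

The reduction uses offsets. They are not needed for the threshold or for the first part of the curve in the introduction, as we prove in Appendix D.3.

**Theorem 5.3 (No offsets).** *Take demographic parity as in Proposition 3.3, with two equal groups, $\tau=1$ and $1/2<\kappa\le\log2$. The gap problem of Theorem 5.2, with $\rho=2\kappa-1-\log(2\kappa)$, remains NP-hard for logistic regression with $\|x_i\|\le1$ and zero offsets.*

## 6 Consequences for Norm Clipping

We return to the problem in which Yaghini et al. observe clipping bias: binary logistic regression with the constraint $\mathrm{FNR}\le0$ and no noise. Take $\tau=1$ and $\Lambda=[0,\kappa]$, so that $\Phi=\mathcal L(\cdot,\kappa)$. With full batches and $\lambda=\kappa$, their primal direction is the average of the gradients of the summands in (2), each clipped to norm $C$.

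**Proposition 6.1.** *Suppose all features have norm one.*

*(a) For $C=1$, the clipped direction equals $\nabla_\theta\bar{\mathcal L}(\theta,\kappa)$. Every fixed point of projected clipped descent has excess at most $\pi_+\psi(\kappa/\pi_+)$.*

*(b) Fix a rational $\pi_+\in(0,1)$, $\kappa>\pi_+$ and $C\in(1,\infty]$. For large $R$, some one-dimensional instance has a strict local minimum of $\Phi$ with excess $\Omega(R)$, near which no gradient is clipped.*

The proof is in Appendix E. By Theorem 5.2, the guarantee in (a) is the best possible in polynomial time. Any larger clipping norm admits stable fixed points with unbounded excess.

**Limitations.** These are worst-case statements, and larger clipping norms may work well on particular datasets. We bound the penalized objective and do not promise feasibility. The results concern affine models, and the hard instances have a radius that grows with their size. Without offsets, $\theta=0$ has excess at most $\log2$ under binary parity constraints, so the optimal constant must differ from $\rho$ for large $\kappa$. We have not determined it there.

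## 7 Related Work

Yaghini et al. (2025) prove stationarity at rate $\tilde O((\sqrt d/(n\varepsilon))^{1/3}+(K/(n\varepsilon))^{1/4})$ without clipping. Their theorem covers general smooth models, which ours does not. Lowy et al. (2023) obtain stationarity for a fairness proxy, and Xue and Yu (2026) study private fair classification in a nonparametric setting. For global minimization of general non-convex losses, Ganesh et al. (2023) give a polynomial-time error that decays only logarithmically in the sample size. Their faster rate takes exponential time.

Song et al. (2021) show that clipping a *convex* generalized linear loss amounts to minimizing a Huberized loss. This is the closest precedent for Proposition 6.1(a). Here the original function is non-convex, and clipping yields exactly its envelope. Koloskova et al. (2023) bound clipping bias in terms of gradient norms. Taskesen et al. (2020) obtain convex fair logistic regression for small penalties by replacing probabilities with log-probabilities. Theorem 3.2 concerns the probabilities themselves and applies to all penalties.

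Relaxing a separable problem by convex envelopes, and bounding the error by the envelope gap, is classical (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Encoding Label Cover by linear constraints follows Arora et al. (1997). Theorems that turn a relaxation gap into matching hardness include those of Raghavendra (2008), under the Unique Games Conjecture, and Barman et al. (2021), for concave coverage. Our descent-ascent analysis is the standard one of Nemirovski et al. (2009).

## 8 Conclusion

For affine models, the best polynomial-time error under any system of rate constraints equals the gap of a per-example convex relaxation. At temperature one, that relaxation is implemented by a clipping rule with the sensitivity of ordinary cross-entropy. The exact constant without offsets, and the behavior of cost clipping on deep networks, remain open.

## A Application to Specific Rate Constraints

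We prove Proposition 3.3.

**Formula (4).** Let $\nu$ have cell rates $P$. By Theorem 3.2,

$$\Phi[\nu]-\bar\Phi[\nu]=\operatorname{pen}(P)-\max_\lambda\big[\mathcal R(P,\lambda)-\mathbb E_\nu\psi(s)\big].$$

The function $\psi$ is convex and $s=\sum_kp_k(w_k-\min_lw_l)$. Jensen's inequality gives $\mathbb E_\nu\psi(s)\le\Psi(P,\lambda)$, which proves the upper bound. Conversely, put mass $\pi_qP_{q,k}$ on $(q,te_k)$ and let $t\to\infty$. The rates tend to $P$, and $\mathbb E_\nu\psi(s)\to\Psi(P,\lambda)$ uniformly on $\Lambda$.

**False negative rate.** If the FNR is $P$, then $\mathcal R-\Psi=P(\lambda-\pi_+\psi(\lambda/\pi_+))$, which is nondecreasing in $\lambda$. The expression in (4) is thus $P\pi_+\psi(\kappa/\pi_+)$, and it is largest at $P=1$.

**Demographic parity.** Let $P_1,P_2$ be the positive prediction rates. The constraints combine into $\mathcal R=\mu(P_1-P_2)$ with $|\mu|\le\kappa$. By symmetry assume $P_1\ge P_2$, so a negative $\mu$ is no better than $\mu=0$. The expression in (4) becomes

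$$\min_{0\le\mu\le\kappa}\Big\{(\kappa-\mu)(P_1-P_2)+\pi_1P_1\psi(\mu/\pi_1)+\pi_2(1-P_2)\psi(\mu/\pi_2)\Big\}.$$

This is largest at $(P_1,P_2)=(1,0)$. There the derivative in $\mu$ is $-1+\sum_q(1-\pi_q/\mu)_+$, which changes from negative to positive at $\mu=1$. Hence $\mu=\min\{\kappa,1\}$.

**Large temperature.** Lemma C.1 gives $\bar f(u,w)\ge\operatorname{lse}(u)+\min_kw_k$. By the minimax theorem,

$$\bar\Phi[\nu]\ge\mathbb E_\nu\operatorname{lse}(u)+\max_\lambda\min_P\mathcal R(P,\lambda)=\mathbb E_\nu\operatorname{lse}(u)+\min\operatorname{pen}.$$

Thus $\rho\le\max\operatorname{pen}-\min\operatorname{pen}$. For the converse, let $P$ maximize $\operatorname{pen}$ and put mass $\pi_qP_{q,k}$ on $(q,\tau^{-1/2}e_k)$. The rates tend to $P$. At these scores, (6) gives

$$\bar f(u,w)\le f(u+2\tau^{-1/2}e_{k_0},w)=\operatorname{lse}(u)+\min_kw_k+o(1),$$

uniformly over bounded $w$. The lower bound on $\bar\Phi[\nu]$ is therefore asymptotically attained. ∎

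## B Privacy Analysis

*Proof of Theorem 4.1.* Given the earlier releases, $(r_i,\bar p_i)$ depends only on record $i$. Since $r_i\in\Delta$, we have $\|A_i^\top(r_i-e_{y_i})\|\le\sqrt2$. The gradient sum thus has squared sensitivity at most $8$. The histogram and the vector of cell sizes each have squared sensitivity at most $2$, even if the replaced record changes cell. In the notation of Section 2.1,

$$z\le\frac{2}{2\omega^2}+T\frac{10}{2T\omega^2}=\frac6{\omega^2}\le\frac{\varepsilon^2}{9\log(1/\delta)}.$$

Hence $z+2\sqrt{z\log(1/\delta)}\le\varepsilon$. ∎

## C Technical Lemmas

**Lemma C.1.** *The function $\bar f(\cdot,w)$ is the largest convex minorant of $f(\cdot,w)$. The function $\bar f(u,\cdot)$ is concave and $1$-Lipschitz in $\ell_\infty$. Moreover, $\min_kw_k\le\bar f-\operatorname{lse}\le\max_kw_k$ and*

$$\bar f(u,w)\le\bar f(v,w)+\max_k(u_k-v_k).\tag{6}$$

*Proof.* Mixing two distributions proves convexity. Jensen's inequality shows that every convex minorant lies below $\bar f$. One such minorant is $\operatorname{lse}+\min_kw_k$, and $\bar f\le f$ gives the upper bound. As a function of $w$, $\bar f$ is an infimum of affine functions with slopes in $\Delta$. Finally, convexity and the two bounds give

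$$\bar f(u,w)-\bar f(v,w)\le\lim_{t\to\infty}\frac{\bar f(v+t(u-v),w)-\bar f(v,w)}t=\max_k(u_k-v_k).\qquad∎$$

*Proof of Theorem 3.2.* Adding a constant to all costs shifts $f$ and $\bar f$ equally, so assume $w_{k_0}=0$. Let $\phi(s)=s-\psi(s)$, which equals $s$ for $s\le1$ and $1+\log s$ otherwise. Put $g(u)=\operatorname{lse}(u)+\phi(s)\le f(u,w)$.

Differentiation gives $\nabla g=r$, where $r_k=p_k(1+(w_k-s)/\bar s)$. These entries sum to one. They are nonnegative because $w_k\ge0$ and $s\le\bar s$.

*The function $g$ is convex.* Let $u'$ have excess cost $s'$. Jensen's inequality under $r$ gives

$$\langle r,u'-u\rangle\le\log\sum_kr_ke^{u'_k-u_k}=\operatorname{lse}(u')-\operatorname{lse}(u)+\log\Big(1+\frac{s'-s}{\bar s}\Big).$$

The last logarithm is at most $\phi(s')-\phi(s)$ in each of three cases:

- If $s\ge1$, it equals $\log s'-\log s$, and $\phi(s')\ge1+\log s'$.
- If $s<1$ and $s'\le1$, it is at most $s'-s$.
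- If $s<1<s'$, it equals $\log(s'+1-s)\le\log s'+1-s$.

So $g$ lies above all its tangent planes. It is convex, and hence $g\le\bar f$.

*The reverse inequality.* Obtain $v$ from $u$ by raising coordinate $k_0$ until $\operatorname{lse}(v)=\operatorname{lse}(u)+\log\bar s$. Then $\sigma_1(v)=\bar p$, and

$$f(v,w)=\operatorname{lse}(u)+\log\bar s+s/\bar s=g(u).$$

Since $\max_k(u_k-v_k)=0$, inequality (6) gives, for every $w'$,

$$\bar f(u,w')\le f(v,w')=g(u)+\langle w'-w,\bar p\rangle.$$

Taking $w'=w$ proves $\bar f=g$. The same inequality then says that $\bar p$ is a supergradient. ∎

**Lemma C.2.** *The function $\tilde f$ in (5) is convex in $u$, with subgradient $r$. It is concave and $1$-Lipschitz in $w$ for the $\ell_\infty$ norm, with supergradient $\bar p$. If the grid has mesh $\zeta$, then on the box*

$$\bar f\le\tilde f\le f+\zeta(1+\tau\|w\|_\infty).$$

*Proof.* In (5), $\tilde f$ is a minimum of affine functions of $w$ with slopes $\mathbb E_\mu\sigma_\tau(v)\in\Delta$. After exchanging minimum and maximum, it is a maximum of affine functions of $u$ with slopes $r$. This proves the first two claims.

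For any $\mu$, the inner maximum in (5) is at least $\bar f(\mathbb E_\mu v,w)+\max_k(u-\mathbb E_\mu v)_k$. By (6), this is at least $\bar f(u,w)$. For the upper bound, let $\mu$ be the point mass at $u$ rounded up to the grid, and use $\|\sigma_\tau(u)-\sigma_\tau(v)\|_1\le\tau\|u-v\|_\infty$. ∎

All cost vectors satisfy $\|w\|_\infty\le\kappa c_1m/n$. The mesh $\zeta=\eta/(1+\tau\kappa c_1m/n)$ therefore ensures $\tilde f\le f+\eta$. For fixed $K$, the grid has polynomial size.

## D Missing Details from Section 5

### D.1 Proof of Theorem 5.1

Define $\tilde{\mathcal L}$ by (2) with $\tilde f$, and $\hat{\mathcal L}$ by (2) with both $\tilde f$ and $\hat w$. Let $\tilde\Phi$ and $\hat\Phi$ be their maxima over $\Lambda$.

**Error from the cell sizes.** Lipschitz continuity in $w$ gives

$$\sup_{\theta,\lambda}|\hat{\mathcal L}-\tilde{\mathcal L}|\le\kappa\max_j\sum_{I,k}|\alpha_{j,I,k}|\frac{\big|\hat n_I-|D_I|\big|}{\hat n_I}.$$

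Truncation at $n$ cannot increase the error of a count, and $\hat n_I\ge n|I|$. Each ratio thus has $L^2$ norm at most $\omega/n$. The supremum has expectation at most $\kappa c_1\sqrt J\omega/n$.

**Optimization error.** Condition on $\hat n$. The function $\hat{\mathcal L}$ is convex-concave. The vectors $g/m$ and $h$ are unbiased estimates of a subgradient in $\theta$ and a supergradient in $\lambda$. Each $h_j$ has mean at most $2c_1m/n$ in absolute value and standard deviation at most $c_1m\omega/n$. The second moments are therefore bounded by

$$G_\theta^2=2+d\omega^2,\qquad G_\lambda^2=J(c_1m/n)^2(4+\omega^2).$$

Set $\eta_\theta=R/(G_\theta\sqrt T)$ and $\eta_\lambda=\kappa/(G_\lambda\sqrt T)$.

Consider projected descent on a convex set contained in the ball of radius $B$, with step $\eta_0$ and directions $a_t+Z_t$. Telescoping squared distances gives

$$\max_z\sum_t\langle a_t,z_t-z\rangle\le\frac{2B^2}{\eta_0}+\frac{\eta_0}2\sum_t\|a_t+Z_t\|^2-\sum_t\langle Z_t,z_t\rangle+B\Big\|\sum_tZ_t\Big\|.$$

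Suppose the $Z_t$ are conditionally centered, the directions have second moment at most $G^2$, and $\eta_0=B/(G\sqrt T)$. Then the right side has expectation at most $4BG\sqrt T$.

Apply this to both players. For any $\theta,\lambda$, their regrets together bound $\sum_t[\hat{\mathcal L}(\theta_t,\lambda)-\hat{\mathcal L}(\theta,\lambda_t)]$. Dividing by $T=m^2$ and using convexity yields

$$\mathbb E\hat\Phi(\hat\theta)-\min_\Theta\hat\Phi\le4(RG_\theta+\kappa G_\lambda)/m.$$

To finish, transfer this bound to $\tilde\Phi$ using the cell-size estimate, and use $\Phi-\rho\le\bar\Phi\le\tilde\Phi\le\Phi+\eta$. ∎

### D.2 Proof of Theorem 5.2

A Label Cover instance is a left-regular bipartite graph with an alphabet $\Sigma$ and a map $\varpi_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e=(a,a')$ if $\varpi_e$ sends the label of the left vertex $a$ to that of $a'$.

**Fact** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\xi_0>0$ there is a constant-size alphabet for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\xi_0$ fraction of the edges.*

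We construct a gap of $\rho-4\eta$, which suffices after renaming $\eta$.

**Step 1: two profiles with the same means.** Choose $\nu$ with $\Phi[\nu]-\bar\Phi[\nu]>\rho-\eta$. Write its atoms as $(q_h,u_h)$, with weights $\nu_h$. A *spread* $\nu'$ replaces each $u_h$ by a finitely supported $U_h$ with mean $u_h$.

The spreads form a convex set. The expression maximized in Definition 3.1 is affine in the spread and in $\lambda$. It depends on the spread only through $J+1$ linear statistics. Since $\Lambda$ is compact, the minimax theorem gives $\bar\Phi[\nu]=\inf_{\nu'}\Phi[\nu']$. Fix a spread with

$$\Phi[\nu]-\Phi[\nu']>\rho-\eta.$$

By continuity, we may make all weights and values rational, keeping the marginal $\pi$ and redefining $u_h=\mathbb EU_h$. Then $U_h=v_h(o)$ for $o$ uniform on some $[N]$. Put

$$\Phi_0=\Phi[\nu]-\mathbb E_\nu u_{y_q},\qquad \Phi_1=\Phi[\nu']-\mathbb E_{\nu'}u_{y_q}.$$

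The subtracted terms are equal, so $\Phi_0-\Phi_1>\rho-\eta$.

**Step 2: constants.** Let $V=\max_{h,o}\|v_h(o)\|$. Let $G$ be a Lipschitz constant of $f(u,w_q(\lambda))-u_y$ in $u$. Let $W$ bound $|\langle w_q(\lambda),p\rangle-\langle\lambda,\gamma\rangle|$. Both are taken uniformly over $q$, $y$, $\lambda\in\Lambda$ and $p\in\Delta$.

Choose $\xi\in(0,1)$ with $5GV\sqrt\xi\le\eta$. Apply the Fact with $\xi_0=\xi^2/2$, and set $\zeta=\xi/(12|\Sigma|+6)$. None of these constants depends on the size of the graph.

**Step 3: the dataset.** Introduce a parameter $z_{a,l}$ for each vertex $a$, on either side, and each $l\in\Sigma$. Let $\mathcal C$ list the following conditions as affine inequalities $c(z)\le0$:

$$z_{a,l}\ge0,\qquad\sum_lz_{a,l}=1,\qquad z_{a,l}\le z_{a',\varpi_e(l)}\ \text{ for }e=(a,a').\tag{7}$$

Every record has a type $h$, which gives it cell $q_h$, label $y_{q_h}$ and multiplicity proportional to $\nu_h$. There are two kinds of record.

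- *Main records.* For each type $h$, left vertex $a$ and function $\chi:\Sigma\to[N]$, include a record with score $\sum_lz_{a,l}v_h(\chi(l))$.
- *Guard records.* For each type $h$ and each $c\in\mathcal C$, include a record with score $-Mc(z)e_{y_{q_h}}$.

A guard has loss $\log(1+(K-1)e^{Mc(z)})$. This is at least $Mc(z)_+$, and it is at most $\log K$ when $c(z)\le0$.

Replicate the two kinds so that guards form a small constant fraction $\beta$ of the dataset. The cell proportions are exactly $\pi$, and the size is polynomial. Let $\Phi_{\rm main}$ be the objective on the main records alone and $\ell_{\rm guard}$ the mean guard loss. By (2),

$$|\Phi-(1-\beta)\Phi_{\rm main}-\beta\ell_{\rm guard}|\le\beta W,\qquad\Phi_{\rm main}\ge-W.\tag{8}$$

Choose an integer $M=O(|\mathcal C|)$ with $\beta M\zeta/|\mathcal C|-W\ge\Phi_0$.

**Step 4: satisfiable instances.** Let $z$ indicate a satisfying labeling, so (7) holds. Over a uniform $\chi$, a main record of type $h$ has score distributed as $U_h$. Thus $\Phi_{\rm main}=\Phi_1$. For small $\beta$, (8) gives $\Phi\le\Phi_1+\eta$.

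**Step 5: far from satisfiable instances.** Consider any $z$. If some $c(z)>\zeta$, then (8) gives $\Phi\ge\Phi_0$.

Otherwise, set the negative entries of each block $z_a$ to zero and normalize. This gives probability vectors $z'_a$ with

$$\|z_a-z'_a\|_1\le(2|\Sigma|+1)\zeta=\xi/6,\qquad z'_{a,l}\le z'_{a',\varpi_e(l)}+\xi/2.$$

Call a left vertex *heavy* if some $z'_{a,l}\ge\xi$. Give each heavy vertex such a label, and label each right vertex $a'$ randomly according to $z'_{a'}$. Every edge at a heavy vertex is satisfied with probability at least $\xi/2$. By left-regularity and the choice of $\xi_0$, less than a $\xi$ fraction of the left vertices are heavy.

Suppose $a$ is not heavy. Over a uniform $\chi$, the vectors $v_h(\chi(l))$ are independent. So $\sum_lz'_{a,l}v_h(\chi(l))$ has mean $u_h$ and total variance at most $V^2\sum_l(z'_{a,l})^2\le V^2\xi$. Replacing $z'$ by $z$ moves this score by at most $V\xi/6$. At a heavy vertex, the score is within $3V$ of $u_h$. Averaging over all main records gives

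$$\mathbb E\|u-u_h\|\le2V\sqrt\xi+3V\xi\le5V\sqrt\xi.\tag{9}$$

Hence $\Phi_{\rm main}\ge\Phi_0-\eta$. For small $\beta$, (8) gives $\Phi\ge\Phi_0-2\eta$. Together with Step 4, this is the required gap.

**Step 6: normalization.** Put $\theta=Sz$, where the polynomially bounded integer $S$ dominates the operator norms of all score maps. Then $\|A_i\|_{\rm op}\le1$. Take $R$ to be $S$ times the number of vertices, so that the point in Step 4 lies in $\Theta$.

For $K=2$, only the difference of the scores matters. After doubling $S$ if necessary, we have a logistic regression with $\|x_i\|\le1$. Replicate its records, and give each copy a new coordinate of its own with value $\sqrt{1-\|x_i\|^2}$. On $\Theta$, these coordinates move the scores by at most $R/\sqrt m$ on average. They change $\Phi$ by at most $GR/\sqrt m$, which is negligible for polynomially large $m$. The dimension grows by $m$, so $R\sqrt d/m$ is negligible as well.

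**Step 7: algorithms.** Suppose an algorithm has expected excess at most $\rho-\eta$. Use the gap problem with gap $\rho-\eta/3$. On a satisfiable instance, Markov's inequality gives $\Phi(\hat\theta)\le v+\rho-2\eta/3$ with constant probability. On the other instances, every output has $\Phi\ge v+\rho-\eta/3$. Repeating the algorithm and evaluating $\Phi$ to constant accuracy would give $\mathrm{NP}=\mathrm{RP}$. ∎

### D.3 Proof of Theorem 5.3

Replace the constant $1$ in (7) by a new parameter $z_0$. The guards then have no offsets. We must rule out any gain from rescaling $z$.

Main records now come in pairs. One has group 1, a positive label and scalar logit $u$. The other has group 2, a negative label and logit $-u$. Then

$$\Phi_{\rm main}\ge\mathbb EF(u),\qquad F(u)=-\log\sigma(u)+\kappa(2\sigma(u)-1),$$

with equality when all $u\ge0$.

The function $F$ decreases until the positive point where $\sigma(u)=1/(2\kappa)$. There it equals $\kappa-\rho>0$. It then increases to $\kappa$. Since $F(0)=\log2\ge\kappa$, there is $B>1$ such that

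$$F(u)\ge\kappa-\eta\quad\text{for all }u\notin[1/B,B].$$

Choose a rational $u^*$ just above the minimizer, with $F(u^*)\le\kappa-\rho+\eta$. Take an integer $N\ge1/\eta$ and use $N$ equally weighted types. Set $v_h(o)=u^*$ for $o<N$. Choose rational values $v_h(N)\ge u^*$ so that the means satisfy $u_{h+1}\ge8B^2u_h$. Build the logits as in Step 3, and split the guards equally between the groups.

A satisfying labeling, with $z_0=1$, gives $\Phi_{\rm main}\le\kappa-\rho+2\eta$.

Now take a far from satisfiable instance. We choose $\xi$ and then $\zeta$ to be sufficiently small constants. With $M=O(|\mathcal C|)$ large enough, any $c(z)>\zeta$ forces $\Phi\ge\kappa$. Otherwise there are two cases.

- If $z_0\le1/(2BV)$, then $\|z_a\|_1\le z_0+(2|\Sigma|+1)\zeta<1/(BV)$. All logits satisfy $|u|<1/B$, so $\Phi_{\rm main}\ge\kappa-\eta$.
- If $z_0>1/(2BV)$, then $z/z_0$ satisfies (7) within $2BV\zeta$, so (9) applies to it. By Markov's inequality, all but a fraction $10V\sqrt\xi/u^*\le\eta$ of the pairs have $u\in[z_0u_h/2,2z_0u_h]$. This interval meets $[1/B,B]$ for at most one type. Since $F\ge0$, we get $\Phi_{\rm main}\ge(1-2\eta)(\kappa-\eta)\ge\kappa-3\eta$.

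With small $\beta$, inequality (8) gives a gap of $\rho-O(\eta)$. Rescaling as in Step 6 completes the proof. ∎

## E Missing Details from Section 6

*Proof of Proposition 6.1.* Put $w=\kappa/\pi_+$.

(a) Let $p$ be the probability that a positive record assigns to the wrong class. Its gradient is $-p(1+w(1-p))x$, and

$$p(1+w(1-p))-1=(1-p)(wp-1).$$

Clipping at one therefore acts exactly when $s=wp>1$, and it then returns $-x$. This agrees with (3). Negative records have zero cost vectors and gradients shorter than one, so neither rule changes them.

A fixed point thus minimizes the convex function $\bar{\mathcal L}(\cdot,\kappa)$ over $\Theta$. The claim follows from $0\le\Phi-\bar{\mathcal L}(\cdot,\kappa)\le\pi_+\psi(w)$.

(b) Let $g(\theta)=\sigma(\theta)(1+w(1-\sigma(\theta)))$. Since $w>1$, it rises from zero to the maximum $(1+w)^2/(4w)>1$. Choose a rational $b\in(1,\min\{C,\max g\})$ and a point $\theta_0$ with $g(\theta_0)=b$ and $g'(\theta_0)>0$. Choose a rational $a>0$ with $a\le\pi_+$ and $ab\le1-\pi_+$.

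Let a fraction $a$ of the records be positive with logit $-\theta$. Let a fraction $ab$ be negative with logit $2R-\theta$. Give every other record feature $1$ and an offset of size $2R$ toward its own label. On $[-R,R]$,

$$\Phi(\theta)=a\big[\log(1+e^\theta)+w\sigma(\theta)\big]+ab(2R-\theta)+O(e^{-R}),$$

and the error bound also holds for the first two derivatives.

Hence $\Phi'=a(g-b)+O(e^{-R})$ has a zero $\theta^\circ=\theta_0+o(1)$ with $\Phi''(\theta^\circ)>0$. No gradient is clipped near $\theta^\circ$, because $1<b<C$. Finally, $\Phi(\theta^\circ)-\Phi(R)=a(b-1)R-O(1)$. ∎
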